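# Interpolant Existence in the Hybrid μ-Calculus Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modal μ-calculus has the Craig interpolation property. Modal logic with nominals does not, but there the existence of an interpolant is decidable, and Jung, Kołodziejski, and Wolter recently showed how to construct one of elementary size whenever one exists. They asked what happens in the hybrid μ-calculus, which has both fixed points and nominals and whose satisfiability problem is ExpTime-complete. We show that interpolant existence in this logic is undecidable and that no computable function bounds the size of smallest interpolants. Both results hold for a fixed antecedent and one nominal on each side. They persist over finite models and under adding any of @, the universal modality, converse, and graded modalities. For the basic and the graded logic, the existence of referring expressions over a given signature under an ontology is also undecidable. In contrast, it is decidable whether two formulae of the basic hybrid μ-calculus have an interpolant without fixed points.

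## 1 Introduction

A *Craig interpolant* for a valid implication $\varphi\to\psi$ is a formula $\theta$ over the symbols common to $\varphi$ and $\psi$ such that $\varphi\to\theta$ and $\theta\to\psi$ are valid. A logic has the Craig interpolation property (CIP) if every valid implication has an interpolant. Without the CIP two algorithmic problems arise: to decide whether a given implication has an interpolant, and to construct one if it does. The first, *interpolant existence*, is decidable for many modal logics and fragments of first-order logic [11, 14].

Nominals are a standard reason for the failure of the CIP, and one that cannot be repaired by passing to a decidable first-order extension [5]. Nevertheless, both problems have positive solutions for the hybrid modal logic $\mathcal H$, which extends modal logic with nominals. Interpolant existence is decidable [2], and Jung, Kołodziejski, and Wolter [10] construct interpolants in fourfold exponential time, also in the presence of @, the universal modality, and graded modalities. Fixed points alone cause no difficulty, since the modal μ-calculus even has uniform interpolation [6].

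This paper is about the combination of the two, the *hybrid μ-calculus* $\mu\mathcal H$. Its satisfiability problem is ExpTime-complete, also with converse and the universal modality [17], or with graded modalities [4]. Whether interpolant existence in $\mu\mathcal H$ is decidable, and how interpolants could be computed, is posed as an open question in [10]. We answer it negatively.

Let $\mu\mathsf{HL}$ be the set of logics obtained from $\mu\mathcal H$ by adding any, possibly none, of @, the universal modality, converse, and graded modalities.

**Theorem 1.** *Let $\mathcal L\in\mu\mathsf{HL}$. Interpolant existence in $\mathcal L$ is undecidable, both over all models and over finite models. This holds already for valid implications*
$$\langle R\rangle a\wedge\langle S\rangle a\wedge\mu X.([R]X\wedge[S]X)\ \to\ \psi$$
*in which $a$ is a nominal and $\psi\in\mu\mathcal H$ uses only $R$, $S$, and one other nominal.*

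If validity in $\mathcal L$ is decidable, then an interpolant that exists can be found by enumeration, and our reduction shows that interpolant existence is $\Sigma^0_1$-complete. The search cannot be bounded.

**Theorem 2.** *Let $\mathcal L\in\mu\mathsf{HL}$. There is no computable function $f$ such that every implication of size $n$ that has an interpolant in $\mathcal L$ has one of size at most $f(n)$. This holds already for the implications of Theorem 1, both over all models and over finite models.*

The usual approach to interpolant existence rests on a criterion: $\varphi\to\psi$ has no interpolant iff $\varphi$ and $\neg\psi$ have models that are bisimilar over the shared symbols. This criterion depends on compactness and fails in $\mu\mathcal H$. None of our instances has such bisimilar models. We use two other ideas.

- **(colour)** The antecedent says that a well-founded point is reached along both $R$ and $S$. The negated consequent says that the points reached along $R$ and $S$ are adjacent in a certain graph. A definable colouring of this graph with finitely many colours gives an interpolant, and large cliques force interpolants to be large.
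- **(tokens)** Pairwise disjoint sets of points can act as the tokens of a counter machine. The consequent describes the fate of a single token, using its one nominal. If the machine halts, then a point satisfying this description for sufficiently many disjoint sets starts an infinite path. So only boundedly many colours are ever forbidden at a well-founded point, and greedy colouring succeeds. If the machine does not halt, there are cliques of every finite size.

The construction also applies to referring expressions, an application of interpolants in description logic [2]. An *ontology* is a formula $O$ that is required to hold at all points. A *definition* of a nominal or propositional variable $c$ under $O$ is a formula $\theta$ such that $c\leftrightarrow\theta$ holds throughout every model of $O$. A definition of a nominal is called a *referring expression*.

**Theorem 3.** *Let $\mathcal L$ be $\mu\mathcal H$ or its extension with graded modalities. Given an ontology $O\in\mu\mathcal H$, a nominal $c$, and a signature $\sigma$, it is undecidable whether $c$ has a definition under $O$ in $\mathcal L$ that uses only symbols from $\sigma$. The same holds if $c$ is a propositional variable.*

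Finally, we show that the undecidability is caused by recursion in the interpolant.

**Theorem 4.** *It is decidable whether an implication between two formulae of $\mu\mathcal H$ has an interpolant in $\mathcal H$.*

**Related Work.** The first decidable fragments of first-order logic with undecidable interpolant existence were found by Wolter and Zakharyaschev [19], among them two-variable logic with two equivalence relations. Undecidable separation problems for logics with counting are given in [13]. These logics are compact, and what is undecidable there is the existence of bisimilar models. Without nominals, separability of μ-calculus formulae by modal formulae was shown decidable by Jung and Kołodziejski [9]. Theorem 4 extends their decidability result to nominals.

Both of our ideas have precursors. Barceló, Figueira, and Morvan [3] related separability of automatic relations to regular colourability of automatic graphs, and these problems have recently been shown undecidable [20]. An automatic relation compares two words position by position, so it can check a step of a Turing machine directly. Our consequents only test where a single named point occurs, and need a different encoding. The device of restarting a lossy counter machine in Section 4.1 is Mayr's, from his proof that structural termination is undecidable [15]. We include a proof of the version we use.

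## 2 Preliminaries

The formulae of $\mu\mathcal H$ are given by
$$\varphi::=\top\mid p\mid a\mid X\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle R\rangle\varphi\mid\mu X.\varphi,$$
where $p$ is a propositional variable, $a$ a nominal, $R$ a relation symbol, and $X$ a fixpoint variable. In $\mu X.\varphi$, the variable $X$ must occur only positively in $\varphi$. We use $\bot,\vee,\to,[R],\nu$ as abbreviations. The fragment without fixed points is $\mathcal H$.

A *model* $\mathcal M$ interprets $R$ as a binary relation on its domain, $p$ as a set of points, and $a$ as a point $a^{\mathcal M}$. The formula $a$ holds exactly at $a^{\mathcal M}$, the formula $\langle R\rangle\varphi$ holds at the points with an $R$-successor satisfying $\varphi$, and $\mu X.\varphi$ denotes the least fixed point. The logics in $\mu\mathsf{HL}$ may have the following further *modalities*:

- $@_a\varphi$, which says that $\varphi$ holds at $a^{\mathcal M}$;
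- $\langle U\rangle\varphi$, which says that $\varphi$ holds somewhere;
- $\langle R^-\rangle\varphi$, which says that $\varphi$ holds at some $R$-predecessor;
- $\langle{\geq}n\,R\rangle\varphi$, which says that $\varphi$ holds at $n$ or more $R$-successors, and likewise for $R^-$ if converse is present.

The largest logic in $\mu\mathsf{HL}$ is denoted $\mu\mathcal H^+$. The size $|\varphi|$ is the number of nodes in the syntax tree of $\varphi$. Formulae have no free fixpoint variables unless we indicate otherwise. For a formula $A(X)$ and a set $D$ of points in a model, $A(D)$ is the set of points satisfying $A$ when $X$ is interpreted as $D$.

A finite system of equations $Y_s=\beta_s(\bar Y)$ in which the variables $\bar Y$ occur only positively has a least and a greatest solution. Their components are defined by formulae that can be computed from the system by nesting $\mu$, respectively $\nu$. The greatest solution contains every family of sets with $Y_s\subseteq\beta_s(\bar Y)$ for all $s$. See [1] for these facts and for the identity $\mu X.\beta(X,X)\equiv\mu X.\mu X'.\beta(X',X)$.

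A *signature* is a finite set of relation symbols, propositional variables, and nominals. We write $\mathrm{sig}(\varphi)$ for the signature of $\varphi$ and $\mathcal L(\sigma)$ for the formulae of $\mathcal L$ over $\sigma$. An *$\mathcal L(\sigma)$-separator* for $\varphi_1,\varphi_2$ is a formula $\theta\in\mathcal L(\sigma)$ with $\varphi_1\models\theta$ and $\theta\models\neg\varphi_2$. The interpolants for $\varphi\to\psi$ are thus the separators for $\varphi,\neg\psi$ over $\mathrm{sig}(\varphi)\cap\mathrm{sig}(\psi)$. For separators *over finite models*, both entailments are restricted to finite models.

We use the standard notions of $\sigma$-bisimulation and of its restriction to $n$ steps, with the nominals in $\sigma$ preserved like propositional variables. Formulae of $\mu\mathcal H(\sigma)$ are invariant under $\sigma$-bisimulation. Formulae of $\mathcal H(\sigma)$ of modal depth at most $n$ are invariant under $n$-bisimulation. Two formulae are *jointly $\sigma$-consistent* if they are satisfied in $\sigma$-bisimilar pointed models.

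Our lower bounds need only one property of the logics in $\mu\mathsf{HL}$. It is a form of the familiar transformation into guarded formulae [12].

**Lemma 5.** *Let $\mathcal L\in\mu\mathsf{HL}$ and $\theta\in\mathcal L(\sigma)$. Then $\theta$ is equivalent to a Boolean combination of propositional variables and nominals in $\sigma$ and of at most $|\theta|$ formulae $\heartsuit\chi\in\mathcal L(\sigma)$, where $\heartsuit$ is a modality.*

*Proof.* Write $\theta$ in negation normal form, using duals of modalities. We show the following for every formula in this form, possibly with free variables. If it has $k$ occurrences of modal operators, then it is equivalent to a positive Boolean combination of literals, its free variables, and at most $k$ formulae that begin with a modal operator.

Only the fixpoint cases of the induction need an argument. Suppose $\chi(X)\equiv B(X,\bar\xi(X))$, where $B$ is such a combination and $\bar\xi$ lists its modal formulae. Then
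$$\mu X.\chi\equiv\mu X.\mu X'.B(X',\bar\xi(X))\equiv\mu X.B(\bot,\bar\xi(X))\equiv B(\bot,\bar\xi(\mu X.\chi)).$$
For the second equivalence, fix $X$. The map $X'\mapsto B(X',\bar\xi(X))$ acts at each point separately as a monotone function on $\{0,1\}$, whose least fixed point is its value at $0$. The third equivalence unfolds the fixed point. The case of $\nu$ is dual. ∎

## 3 Warm-Up: Separators and Colourings

Let $\sigma_0=\{R,S\}$. Paths and descendants refer to $R\cup S$. The formula
$$\mathsf{wf}=\mu X.([R]X\wedge[S]X)$$
holds exactly at the points that start no infinite path. We call these points *well-founded*.

Let $A(X)\in\mu\mathcal H(\sigma_0)$ be positive in $X$. All our instances have the form
$$\varphi_{\mathsf{eq}}=\langle R\rangle a\wedge\langle S\rangle a\wedge\mathsf{wf},\qquad\varphi_A=[S]b\wedge[R]A(b)$$
for distinct nominals $a,b$. Their shared signature is $\sigma_0$. The graph mentioned in the introduction has an edge from $v$ to $u$ if $v\in A(\{u\})$.

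**Definition 6.** A *colouring* for $A$ is a sequence $\gamma_1,\dots,\gamma_h\in\mu\mathcal H(\sigma_0)$ such that
$$\mathsf{wf}\models\gamma_1\vee\dots\vee\gamma_h\qquad\text{and}\qquad\mathsf{wf}\wedge\gamma_i\models\neg A(\gamma_i)\quad\text{for all }i.$$
A *clique of size $m$* for $A$ is a model with well-founded points $t_1,\dots,t_m$ such that $t_j\in A(\{t_i\})$ whenever $i<j$.

**Lemma 7.** *If $\gamma_1,\dots,\gamma_h$ is a colouring for $A$, then*
$$\theta=\mathsf{wf}\wedge\bigvee_{i=1}^h(\langle R\rangle\gamma_i\wedge\langle S\rangle\gamma_i)$$
*is a $\mu\mathcal H(\sigma_0)$-separator for $\varphi_{\mathsf{eq}},\varphi_A$.*

*Proof.* If $\mathcal M,w\models\varphi_{\mathsf{eq}}$, then $a^{\mathcal M}$ is well-founded and so satisfies some $\gamma_i$. Hence $w$ satisfies $\theta$.

Suppose $\mathcal M,w\models\theta\wedge\varphi_A$. Then, for some $i$, both $b^{\mathcal M}$ and an $R$-successor $v$ of $w$ satisfy $\gamma_i$. The point $v$ is well-founded and satisfies $A(b)$. By monotonicity it satisfies $A(\gamma_i)$, contrary to Definition 6. ∎

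**Lemma 8.** *If $A$ has a clique of size $m$ in a finite model, then every $\mu\mathcal H^+(\sigma_0)$-separator $\theta$ for $\varphi_{\mathsf{eq}},\varphi_A$ over finite models satisfies $m\le 2^{|\theta|}$.*

*Proof.* For all $i\le j\le m$, add to the clique a new point $r_{ij}$ with an $S$-edge to $t_i$, an $R$-edge to $t_j$, and no other edges. Call the result $\mathcal N$. The new points have no predecessors, so $t_1,\dots,t_m$ still form a clique in $\mathcal N$.

Let $\heartsuit_1\chi_1,\dots,\heartsuit_k\chi_k$ be the formulae that Lemma 5 gives for $\theta$. They contain no nominals. If $m>2^{|\theta|}\ge 2^k$, then there are $i<j$ such that $t_i$ and $t_j$ agree on $\chi_1,\dots,\chi_k$ in $\mathcal N$.

Compare $r_{ii}$ and $r_{ij}$. They lie in the same model, have no predecessors, and have the same unique $S$-successor. Their unique $R$-successors agree on every $\chi_s$. Hence $r_{ii}$ and $r_{ij}$ agree on every $\heartsuit_s\chi_s$, and so on $\theta$.

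Now interpret both $a$ and $b$ as $t_i$, which does not affect $\theta$. Then $r_{ii}$ satisfies $\varphi_{\mathsf{eq}}$ and $r_{ij}$ satisfies $\varphi_A$. So $\theta$ is not a separator. ∎

Call $A$ *strict* if $v\in A(\{u\})$ always implies that there is a path of positive length from $v$ to $u$.

**Lemma 9.** *If $A$ is strict, then $\varphi_{\mathsf{eq}},\varphi_A$ are not jointly $\sigma_0$-consistent. In particular, $\varphi_{\mathsf{eq}}\to\neg\varphi_A$ is valid.*

*Proof.* Suppose $\mathcal M,w\models\varphi_{\mathsf{eq}}$ and $\mathcal N,w'\models\varphi_A$ are $\sigma_0$-bisimilar. Then $a^{\mathcal M}$ is bisimilar to an $R$-successor $v$ of $w'$. It is also bisimilar to an $S$-successor of $w'$, which must be $b^{\mathcal N}$. By strictness, there is therefore a path of positive length from $v$ to a point bisimilar to $v$. Every point bisimilar to $v$ then has such a path too, so $v$ starts an infinite path. But $w'$ satisfies $\mathsf{wf}$, since $w$ does. ∎

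**Example 10.** For $A(X)=\langle R\rangle X$, every finite strict linear order is a clique. Hence $\varphi_{\mathsf{eq}},\varphi_A$ have no separator over $\sigma_0$, although they are not jointly $\sigma_0$-consistent.

For $A(X)=\langle R\rangle\top\wedge[R]X$, let $\gamma=\mu X.\langle R\rangle[R]X$. Well-founded induction gives $\mathsf{wf}\models\gamma\leftrightarrow\langle R\rangle\neg\gamma$. So $\gamma,\neg\gamma$ is a colouring and a separator exists. There is none in $\mathcal H(\sigma_0)$, because $R$-chains of lengths $n$ and $n+1$ are $n$-bisimilar. ∎

## 4 Separators in the Hybrid μ-Calculus

We associate with every counter machine $\mathcal K$ a strict formula $A_{\mathcal K}(X)$. In this section we construct a colouring for $A_{\mathcal K}$ when $\mathcal K$ halts. Cliques are constructed in Section 5.

### 4.1 Counter Machines with Tokens

A *counter machine* $\mathcal K$ has counters $1$ and $2$ and finitely many numbered instructions of three kinds:

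- $\mathsf{inc}(c,\ell')$ increments counter $c$ and goes to $\ell'$;
- $\mathsf{test}(c,\ell',\ell'')$ decrements $c$ and goes to $\ell'$ if $c$ is positive, and otherwise goes to $\ell''$;
- $\mathsf{halt}$ stops.

The machine starts at instruction $1$ with both counters zero. Whether it halts is $\Sigma^0_1$-complete [16].

We assume that instruction $1$ and the target $\ell''$ of every zero branch are increments. To achieve this, route the start and each zero branch through a new increment followed by a new test that undoes it. The zero branch of the new test, which is never taken, leads to the new increment.

Let $h(\mathcal K)\in\{1,2,\dots\}\cup\{\infty\}$ be the number of increments that $\mathcal K$ executes. Every zero branch is followed by an increment, and decrements alone cannot go on forever. Hence $h(\mathcal K)$ is finite iff $\mathcal K$ halts.

We now run $\mathcal K$ with finitely many tokens and unreliable zero tests. Tokens lie on the *places* $P=\{0,1,2,3\}$. Place $0$ is the supply, places $1$ and $2$ are the counters, and place $3$ collects spent tokens. A *configuration* is a pair $(\ell,f)$, where $\ell$ is an instruction and $f$ maps a finite **non-empty** set of tokens to $P$. There are two kinds of steps.

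- A *move* $(r,s,\ell')$ can be applied to any token $i$ with $f(i)=r$. It leads to $(\ell',f[i\mapsto s])$.
- A *transfer* $(g,\ell')$, where $g$ is a partial function from $P$ to $P$, leads to $(\ell',g\circ f)$. Tokens on places where $g$ is undefined are deleted. The transfer can be applied only if some token survives.

Each instruction offers at most one move and at most one transfer:

| instruction | move | transfer |
|---|---|---|
| $\mathsf{inc}(c,\ell')$ | $(0,c,\ell')$ | none |
| $\mathsf{test}(c,\ell',\ell'')$ | $(c,3,\ell')$ | $(\mathrm{id}_{P\setminus\{c\}},\ell'')$ |
| $\mathsf{halt}$ | none | $(k\mapsto 0,\ 1)$ |

Thus a zero branch may be taken wrongly, at the price of losing the tokens on the tested counter. The transfer of $\mathsf{halt}$ is called a *restart*. A *run* is a sequence of steps. For $m\ge1$, let $\mathsf{init}_m$ be the configuration with instruction $1$ and tokens $1,\dots,m$, all on place $0$.

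**Lemma 11.** *There is an infinite run from $\mathsf{init}_m$ iff $m\ge h(\mathcal K)$.*

*Proof.* Let $m\ge h(\mathcal K)$, so that $\mathcal K$ halts. Follow its computation, keeping on places $1$ and $2$ as many tokens as the values of the counters. The supply suffices and no token is deleted. The restart returns to $\mathsf{init}_m$, and this can be repeated forever.

Conversely, consider an infinite run. In a stretch without restarts, each token moves at most twice and each transfer is followed by a move. Hence there are infinitely many restarts. Tokens are deleted only finitely often, so there are two consecutive restarts between which none is deleted.

This part of the run begins at instruction $1$ with all tokens on place $0$. It uses the move of a test only when the tested place is non-empty, and the transfer only when it is empty. So it follows the computation of $\mathcal K$ up to $\mathsf{halt}$. Each increment takes a different token from the supply, which gives $h(\mathcal K)\le m$. ∎

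### 4.2 Encoding Runs

Steps are represented by $R$-edges. After a move, an $S$-edge indicates which token has moved. After a transfer there is no $S$-edge. Accordingly, put
$$\langle\mathsf{mv}\rangle\chi=\langle R\rangle(\langle S\rangle\top\wedge\chi),\qquad\langle\mathsf{tr}\rangle\chi=\langle R\rangle([S]\bot\wedge\chi),$$
and let $[\mathsf{mv}]$ and $[\mathsf{tr}]$ be the duals.

Take a variable $Y_{\ell,k}$ for every instruction $\ell$ and place $k$. It is to be read as "the machine is at $\ell$ and the token $X$ lies on $k$". Let $\alpha_{\ell,k}(X,\bar Y)$ be the conjunction of those of the following formulae that apply. If $\ell$ offers the move $(r,s,\ell')$, take
$$\begin{aligned}
&\text{(M1)}&&[\mathsf{mv}]\,Y_{\ell',k}&&\text{if }k\ne r,\\
&\text{(M2)}&&[\mathsf{mv}]\,(\langle S\rangle X\vee Y_{\ell',k})&&\text{if }k=r,\\
&\text{(M3)}&&\langle\mathsf{mv}\rangle\,([S]X\wedge Y_{\ell',s})&&\text{if }k=r.
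\end{aligned}$$
If $\ell$ offers the transfer $(g,\ell')$ and $g(k)$ is defined, take
$$\text{(T)}\qquad\langle\mathsf{tr}\rangle\top\wedge[\mathsf{tr}]\,Y_{\ell',g(k)}.$$

By (M3), a token that can move demands a successor in which it does. By (M1) and (M2), it stays in place when another token moves.

Let $A_{\ell,k}(X)\in\mu\mathcal H(\sigma_0)$ define the components of the greatest solution of the system $Y_{\ell,k}=\alpha_{\ell,k}(X,\bar Y)$, and set
$$A_{\mathcal K}(X)=A_{1,0}(X).$$
This formula is positive in $X$. It is strict by (M3), because instruction $1$ is an increment.

The formula speaks about a single token. The next lemma shows that its instances for disjoint sets together simulate the whole machine.

**Lemma 12.** *Let $h=h(\mathcal K)$ be finite, and let $D_1,\dots,D_h$ be pairwise disjoint sets of points in a model. Then no point in $A_{\mathcal K}(D_1)\cap\dots\cap A_{\mathcal K}(D_h)$ is well-founded.*

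*Proof.* Consider configurations with tokens among $1,\dots,h$. Say that a point $v$ *represents* $(\ell,f)$ if
$$v\in A_{\ell,f(i)}(D_i)\quad\text{for all }i\in\mathrm{dom}(f).$$
A point in the intersection represents $\mathsf{init}_h$, from which there is an infinite run by Lemma 11. It therefore suffices to show that if $v$ represents $(\ell,f)$, then the result of any step from $(\ell,f)$ is represented by an $R$-successor of $v$.

Suppose the step applies the move $(r,s,\ell')$ to token $i$. By (M3) for $D_i$, there is an $R$-successor $v'\in A_{\ell',s}(D_i)$ of $v$ that has an $S$-successor and all of whose $S$-successors lie in $D_i$. Let $j\in\mathrm{dom}(f)$ be different from $i$. Since $D_i\cap D_j=\emptyset$, the point $v'$ has no $S$-successor in $D_j$. So (M1) or (M2) for $D_j$ gives $v'\in A_{\ell',f(j)}(D_j)$. Thus $v'$ represents $(\ell',f[i\mapsto s])$.

Suppose the step is the transfer $(g,\ell')$. Some token survives, and (T) for that token gives an $R$-successor $v'$ of $v$ without $S$-successors. For every surviving token $j$, (T) gives $v'\in A_{\ell',g(f(j))}(D_j)$. Thus $v'$ represents $(\ell',g\circ f)$. ∎

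### 4.3 Separator Construction

We colour the well-founded points greedily, from the leaves upwards. A point receives the least colour $i$ such that it is not in $A_{\mathcal K}(D_i)$, where $D_i$ is the set of its proper descendants of colour $i$. This recursion is not monotone. On well-founded points it can still be expressed, by the standard device of treating a set and its complement as separate variables.

**Lemma 13.** *Let $\beta_1,\dots,\beta_n$ be formulae over $\sigma_0$ built from variables $Z_1,\dots,Z_n$ using the Boolean connectives, $\langle R\rangle$, and $\langle S\rangle$. Suppose every occurrence of a variable is in the scope of a modality. Then there are $\zeta_1,\dots,\zeta_n\in\mu\mathcal H(\sigma_0)$, using only least fixed points, such that $\mathsf{wf}\models\zeta_s\leftrightarrow\beta_s(\bar\zeta)$ for all $s$.*

*Proof.* Let $\beta_s^+$ and $\beta_s^-$ be the negation normal forms of $\beta_s$ and $\neg\beta_s$, with each literal $Z_t$ replaced by a new variable $Z_t^+$ and each literal $\neg Z_t$ by a new variable $Z_t^-$. The system $Z_s^+=\beta_s^+$, $Z_s^-=\beta_s^-$ is positive. Let $\zeta_s^+,\zeta_s^-$ define its least solution, and put $\zeta_s=\zeta_s^+$.

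We show by well-founded induction that every well-founded point $v$ satisfies
$$\zeta_s^+\leftrightarrow\beta_s(\bar\zeta)\quad\text{and}\quad\zeta_s^-\leftrightarrow\neg\beta_s(\bar\zeta)\quad\text{for all }s.$$
By the induction hypothesis, $\zeta_t^-\leftrightarrow\neg\zeta_t^+$ holds at all proper descendants of $v$. The truth values of $\beta_s^+$ and $\beta_s^-$ at $v$ depend on the variables only at such points. So, under the least solution, they equal the truth values of $\beta_s(\bar\zeta)$ and $\neg\beta_s(\bar\zeta)$. The claim follows from the equations. ∎

**Lemma 14.** *If $\mathcal K$ halts, then $A_{\mathcal K}$ has a colouring with $h=h(\mathcal K)$ colours.*

*Proof.* For $1\le i\le h$, take a copy $\bar Z^i=(Z^i_{\ell,k})_{\ell,k}$ of the variables $\bar Y$, and let
$$C_i=\neg Z^i_{1,0}\wedge\bigwedge_{j<i}Z^j_{1,0}.$$
Consider the equations
$$Z^i_{\ell,k}=\alpha_{\ell,k}(C_i,\bar Z^i)\qquad\text{for all }i,\ell,k.$$
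On the right-hand sides, all variables are in the scope of a modality. Let $\zeta^i_{\ell,k}$ be the formulae given by Lemma 13, and let $\gamma_i$ be the result of substituting them into $C_i$. By the shape of the $C_i$, the formulae $\gamma_i$ define pairwise disjoint sets in every model.

Fix $i$. Both $(\zeta^i_{\ell,k})_{\ell,k}$ and $(A_{\ell,k}(\gamma_i))_{\ell,k}$ satisfy the equations $Y_{\ell,k}=\alpha_{\ell,k}(\gamma_i,\bar Y)$ at all well-founded points. The right-hand sides refer to $\bar Y$ only at $R$-successors, so by induction the two families agree at all well-founded points. Consequently,
$$\mathsf{wf}\models\gamma_i\leftrightarrow\Big(\neg A_{\mathcal K}(\gamma_i)\wedge\bigwedge_{j<i}A_{\mathcal K}(\gamma_j)\Big).$$
This gives $\mathsf{wf}\wedge\gamma_i\models\neg A_{\mathcal K}(\gamma_i)$.

By Lemma 12, every well-founded point falsifies some $A_{\mathcal K}(\gamma_i)$. It satisfies $\gamma_i$ for the least such $i$. Hence $\mathsf{wf}\models\gamma_1\vee\dots\vee\gamma_h$. ∎

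## 5 Separator Size: Lower Bound

With fewer than $h(\mathcal K)$ tokens, the tree of all runs is finite. We build cliques by stacking these trees, using the roots of the earlier ones as the tokens of the next.

**Lemma 15.** *For every positive integer $m\le h(\mathcal K)$, the formula $A_{\mathcal K}$ has a clique of size $m$ in a finite model.*

*Proof.* Let $T_1=\{t_1\}$. For $2\le j\le m$, let $T_j$ be the set of finite runs from $\mathsf{init}_{j-1}$, and let $t_j\in T_j$ be the empty run. Since $j-1<h(\mathcal K)$, there is no infinite run from $\mathsf{init}_{j-1}$ by Lemma 11. Every configuration admits only finitely many steps, so $T_j$ is finite by König's lemma.

The domain of the model is the disjoint union of the $T_j$. Its edges are as follows.

- There is an $R$-edge from each run to each of its extensions by one step.
- There is an $S$-edge from a run to $t_i$ if its last step moves token $i$.

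An $R$-edge stays within some $T_j$ and increases the length of the run. An $S$-edge leads from $T_j$ to some $T_i$ with $i<j$. So the model is finite and acyclic, and all its points are well-founded.

Fix $i<j$ and interpret $X$ as $\{t_i\}$. Let $Y_{\ell,k}$ be the set of runs in $T_j$ that end in a configuration $(\ell,f)$ with $i\in\mathrm{dom}(f)$ and $f(i)=k$. We check that every $\rho\in Y_{\ell,k}$ satisfies $\alpha_{\ell,k}(X,\bar Y)$. At $\rho$, the modality $[\mathsf{mv}]$ ranges exactly over the extensions by a move, and $[\mathsf{tr}]$ over the extension by the transfer, if there is one.

- (M1) If $k\ne r$, then every move concerns a token other than $i$, so $i$ stays on $k$.
- (M2) If $k=r$, then a move either concerns $i$, and the extension has an $S$-edge to $t_i$, or it leaves $i$ on $k$.
- (M3) If $k=r$, then $i$ can be moved. The resulting run lies in $Y_{\ell',s}$ and has $t_i$ as its only $S$-successor.
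- (T) If $g(k)$ is defined, then $i$ survives the transfer. So the transfer can be applied, and the resulting run lies in $Y_{\ell',g(k)}$.

Hence these sets are contained in the greatest solution. As $t_j\in Y_{1,0}$, we obtain $t_j\in A_{\mathcal K}(\{t_i\})$. ∎

Write $\varphi_{\mathcal K}$ for $\varphi_{A_{\mathcal K}}$. It can be computed from $\mathcal K$. We can now collect the results.

**Theorem 16.** *For every counter machine $\mathcal K$, the following hold.*

1. *The implication $\varphi_{\mathsf{eq}}\to\neg\varphi_{\mathcal K}$ is valid.*
2. *If $\mathcal K$ halts, then $\varphi_{\mathsf{eq}},\varphi_{\mathcal K}$ have a $\mu\mathcal H(\sigma_0)$-separator.*
3. *If $\theta$ is a $\mu\mathcal H^+(\sigma_0)$-separator for $\varphi_{\mathsf{eq}},\varphi_{\mathcal K}$ over finite models, then $h(\mathcal K)\le2^{|\theta|}$. In particular, $\mathcal K$ halts.*

*Proof.* Item 1 follows from Lemma 9, Item 2 from Lemmas 7 and 14, and Item 3 from Lemmas 8 and 15. ∎

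*Proof of Theorems 1 and 2.* Let $\mathcal L\in\mu\mathsf{HL}$. By Theorem 16, the valid implication $\varphi_{\mathsf{eq}}\to\neg\varphi_{\mathcal K}$ has an interpolant in $\mathcal L$ iff $\mathcal K$ halts, both over all models and over finite models. This proves Theorem 1.

Suppose that $f$ were a computable bound as in Theorem 2, and let $n$ be the size of this implication. By Items 2 and 3, $\mathcal K$ halts iff $h(\mathcal K)\le2^{f(n)}$. The latter can be decided by running $\mathcal K$ until it halts or exceeds this number of increments, a contradiction. ∎

Neither the inputs nor the separators of Item 2 alternate between $\mu$ and $\nu$. So both theorems also hold for the alternation-free fragments. We record two further restrictions.

**Corollary 17.** *Let $\mathcal L\in\mu\mathsf{HL}$.*

1. *If $\mathcal L$ has the universal modality, then interpolant existence is undecidable for implications $\varphi_{\mathsf{eq}}\to\psi$ in which $\psi$ has no fixed points.*
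2. *If $\mathcal L$ has no graded modalities, then interpolant existence is undecidable for implications with a single relation symbol.*

*Proof.* For Item 1, take propositional variables $y_{\ell,k}$ and consider
$$[S]b\wedge[R]y_{1,0}\wedge[U]\bigwedge_{\ell,k}\big(y_{\ell,k}\to\alpha_{\ell,k}(b,\bar y)\big).$$
A point satisfies $\varphi_{\mathcal K}$ iff it satisfies this formula under some interpretation of $\bar y$. Replacing $\varphi_{\mathcal K}$ by it therefore changes neither the shared signature nor the separators.

For Item 2, let $\chi'$ be obtained from $\chi$ by replacing every $\langle R\rangle\xi$ with $\langle R\rangle(\neg p\wedge\xi')$ and every $\langle S\rangle\xi$ with $\langle R\rangle(p\wedge\xi')$. This amounts to reading edges into $p$ as $S$-edges and the other edges as $R$-edges. Consider the formulae
$$[R]a\wedge\mathsf{wf}'\qquad\text{and}\qquad\langle R\rangle b\wedge\langle R\rangle A'_{\mathcal K}(b),$$
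whose shared signature is $\{R,p\}$. If $\gamma_1,\dots,\gamma_h$ is a colouring for $A_{\mathcal K}$, then $\mathsf{wf}'\wedge\bigvee_i[R]\gamma_i'$ separates them, by the argument of Lemma 7.

Suppose $\mathcal K$ does not halt. In the cliques of Lemma 15, an edge is an $S$-edge iff it ends in some $t_i$. So we may merge the two relations and make $p$ true exactly at the $t_i$. For $i\le j$, add a point $r_{ij}$ with edges to $t_i$ and $t_j$. Given $\theta\in\mathcal L(\{R,p\})$, take $m>2^{|\theta|}$ and choose $i<j$ as in Lemma 8. As $\theta$ has no graded modalities, $r_{ii}$ and $r_{ij}$ agree on $\theta$. With $a$ and $b$ interpreted as $t_i$, they satisfy the first and the second formula, respectively. ∎

## 6 Referring Expressions

*Proof of Theorem 3.* Let $q$ be a propositional variable, let $\sigma=\{R,S,q\}$, and let $c$ be a new nominal or propositional variable. Consider the ontology
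$$O=\big(c\to(q\wedge\varphi_{\mathsf{eq}})\big)\wedge\big((q\wedge\neg c)\to\varphi_{\mathcal K}\big).$$
If $\mathcal K$ halts and $\theta$ is the separator from Theorem 16, then $q\wedge\theta$ is a definition of $c$ under $O$.

Suppose $\mathcal K$ does not halt, and let $\theta\in\mathcal L(\sigma)$. Take a clique of size $m>2^{|\theta|}$ in which $q$ is false everywhere. Choose $i<j$ such that $t_i$ and $t_j$ agree on all the formulae $\chi$ that Lemma 5 gives for $\theta$. Add only the two points $r_{ii}$ and $r_{ij}$ of Lemma 8. Make $q$ true exactly at these two points, make $c$ true exactly at $r_{ii}$, and interpret $a$ and $b$ as $t_i$. The result is a model of $O$.

Since $\mathcal L$ has neither converse nor the universal modality, the formulae $\chi$ keep their truth values at the old points. Hence $r_{ii}$ and $r_{ij}$ agree on $\theta$. They disagree on $c$, so $\theta$ is not a definition of $c$. ∎

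## 7 Fixpoint-Free Separators

We prove Theorem 4 by deciding, for $\varphi_1,\varphi_2\in\mu\mathcal H$ and any signature $\sigma$, whether an $\mathcal H(\sigma)$-separator exists. We use two known results.

**(A)** Given $O,C_1,C_2\in\mathcal H$ and $\sigma$, it is decidable whether there is $\theta\in\mathcal H(\sigma)$ such that $C_1\to\theta$ and $\theta\to\neg C_2$ hold throughout every model of the ontology $O$. This is interpolant existence under ontologies for $\mathcal{ALCO}$ [2].

**(B)** From a bisimulation-invariant formula of monadic second-order logic (MSO) over a signature without nominals, one can compute an equivalent *μ-automaton* [7, 8]. Such an automaton has a finite set $Q$ of states, an initial state $q_0$, a parity condition, and for each state $q$ a disjunction $\delta(q)$ of formulae
$$\pi\wedge\bigwedge_R\Big(\bigwedge_{q'\in Q_R}\langle R\rangle q'\wedge[R]\bigvee Q_R\Big),$$
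where $\pi$ is a conjunction of literals and $Q_R\subseteq Q$. Acceptance is defined by the usual game, and emptiness is decidable.

The next lemma replaces a formula by a fixpoint-free ontology with the same consequences in $\mathcal H$. Its proof cuts models at their named points, as is customary for the hybrid μ-calculus [17, 18].

**Lemma 18.** *Given $\varphi\in\mu\mathcal H$ and a signature $\tau\supseteq\mathrm{sig}(\varphi)$, one can compute $C,O\in\mathcal H$ over $\tau$ and fresh symbols such that:*

1. *$O$ holds everywhere if all fresh propositional variables are false everywhere;*
2. *if $\mathcal M,w\models\varphi$, then the fresh symbols can be interpreted so that $O$ holds everywhere and $C$ holds at $w$;*
3. *if $O$ holds everywhere in $\mathcal M$ and $C$ holds at $w$, then for every $n$ the pointed model $\mathcal M,w$ is $n$-bisimilar over $\tau$ to a pointed model of $\varphi$.*

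*Proof.* Let $N$ consist of the nominals in $\tau$ and a fresh nominal $a_0$, which will name the point of evaluation. A point is *named* if it interprets a nominal in $N$. Put $\mathsf{un}=\bigwedge_{a\in N}\neg a$. A *core* is a model over $\tau\cup\{a_0\}$ all of whose points are named. There are finitely many cores up to isomorphism. Fix a core $\mathcal V$, and a name $a_v$ for each of its points $v$.

*Removing the nominals.* Let $\tau_{\mathcal V}$ consist of the relation symbols and propositional variables of $\tau$, together with a new propositional variable $p_{R,v}$ and a new relation symbol $R_v$ for every relation symbol $R\in\tau$ and point $v$ of $\mathcal V$. For a $\tau_{\mathcal V}$-model $\mathcal N$ with a distinguished point $*$, let $\mathcal V\oplus\mathcal N$ be the disjoint union of $\mathcal V$ and $\mathcal N$ with the following additional $R$-edges:

- from $u\in\mathcal N$ to $v\in\mathcal V$ if $u$ satisfies $p_{R,v}$;
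- from $v\in\mathcal V$ to $u\in\mathcal N$ if $u$ is an $R_v$-successor of $*$.

Its distinguished point is the one named $a_0$. If $\mathcal N$ and $\mathcal N'$ are bisimilar, or $n$-bisimilar, then so are $\mathcal V\oplus\mathcal N$ and $\mathcal V\oplus\mathcal N'$ over $\tau$: match each point of $\mathcal V$ with itself.

Conversely, suppose the named points of $\mathcal M$ form $\mathcal V$. Let $\mathcal N_{\mathcal M}$ consist of the unnamed part of $\mathcal M$ and a new point $*$, at which all propositional variables are false. The variables $p_{R,v}$ record the edges from unnamed points into $\mathcal V$. The $R_v$-edges, all of which start at $*$, record the edges from $\mathcal V$ to unnamed points. There are no other edges at $*$. Then $\mathcal V\oplus\mathcal N_{\mathcal M}$ is, over $\tau$, the model $\mathcal M$ with an isolated point added.

The property $\mathcal V\oplus\mathcal N\models\varphi$ of $\mathcal N$ is bisimulation-invariant. It is also effectively MSO-definable: translate $\varphi$ into MSO and treat the finitely many points of $\mathcal V$ by case distinction. Take a μ-automaton for it by (B). Delete all states from which no model is accepted, and all disjuncts that mention such states. If $q_0$ is deleted, discard $\mathcal V$.

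*Removing the parity condition.* Call a labelling of $\mathcal N$ with sets of states *consistent* if $*$ carries $q_0$ and each point carrying a state $q$ satisfies $\delta(q)$. An accepted model has a consistent labelling: label each point with the states from which it is accepted.

Conversely, a model with a consistent labelling is $n$-bisimilar to an accepted model, for every $n$. To see this, build a tree of pairs starting from $(*,q_0)$. At a pair $(u,q)$, copy the valuation of $u$ and choose a disjunct of $\delta(q)$ true at $u$. The $R$-children are the pairs $(u',q')$ such that $u'$ is an $R$-successor of $u$ carrying $q'\in Q_R$. At depth $n+1$, replace each pair $(u,q)$ by a model accepted from $q$. The result is $n$-bisimilar to $\mathcal N$. It is accepted because the parity condition ignores finite prefixes of plays.

*Expressing consistency.* Regard the states as fresh propositional variables, different for different cores, and regard boxes as negated diamonds. Define two translations by simultaneous replacement:

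- in $\delta(q)^{\mathsf u}$, replace $p_{R,v}$ by $\langle R\rangle a_v$, each $\langle R\rangle\xi$ by $\langle R\rangle(\mathsf{un}\wedge\xi)$, and each $\langle R_v\rangle\xi$ by $\bot$;
- in $\delta(q_0)^{*}$, replace the propositional variables of $\tau_{\mathcal V}$ and each $\langle R\rangle\xi$ by $\bot$, and each $\langle R_v\rangle\xi$ by $@_{a_v}\langle R\rangle(\mathsf{un}\wedge\xi)$.

These express in $\mathcal M$ the truth of $\delta(q)$ at an unnamed point of $\mathcal N_{\mathcal M}$ and of $\delta(q_0)$ at $*$. Let $\Delta_{\mathcal V}$ be the conjunction of all formulae $@_ap$, $@_aa'$, $@_a\langle R\rangle a'$ over $\tau\cup\{a_0\}$, and negations of these, that are true in $\mathcal V$. It says that the named points form $\mathcal V$. Ranging over the cores that were not discarded, each with its own automaton, put
$$O=\bigwedge_{\mathcal V}\bigwedge_q\big(\mathsf{un}\wedge q\to\delta(q)^{\mathsf u}\big),\qquad C=a_0\wedge\bigvee_{\mathcal V}\big(\Delta_{\mathcal V}\wedge\delta(q_0)^*\big).$$
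The operator @ occurs only in $C$, and not in the scope of any modality. We remove it with a fresh relation symbol $E$, by adding to $C$ the conjuncts $\langle E\rangle a$ for $a\in N$ and replacing $@_a\xi$ by $\langle E\rangle(a\wedge\xi)$.

Item 1 is immediate. For Item 2, interpret $a_0$ as $w$ and link $w$ by $E$ to all named points. The automaton for the resulting core accepts $\mathcal N_{\mathcal M}$. Interpret its states at unnamed points by a consistent labelling, and make the states of all other automata false.

For Item 3, the formula $C$ determines a core $\mathcal V$. Together, $C$ and $O$ give a consistent labelling of $\mathcal N_{\mathcal M}$ in which $*$ carries only $q_0$. Take an accepted $\mathcal N'$ that is $n$-bisimilar to $\mathcal N_{\mathcal M}$. Then $\mathcal V\oplus\mathcal N'$ satisfies $\varphi$ and is $n$-bisimilar to $\mathcal M,w$. ∎

*Proof of Theorem 4.* Let $\tau=\sigma\cup\mathrm{sig}(\varphi_1)\cup\mathrm{sig}(\varphi_2)$. Apply Lemma 18 to $\varphi_1$ and $\varphi_2$ with disjoint fresh symbols, obtaining $C_1,O_1$ and $C_2,O_2$. For $i\in\{1,2\}$ and $\theta\in\mathcal H(\sigma)$, we have
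$$\varphi_i\models\theta\quad\text{iff}\quad C_i\to\theta\text{ holds throughout every model of }O_1\wedge O_2.$$
The direction from left to right follows from Item 3, with $n$ the modal depth of $\theta$. The converse follows from Item 2 for $\varphi_i$ and Item 1 for the other formula. Hence the $\mathcal H(\sigma)$-separators for $\varphi_1,\varphi_2$ are exactly the formulae whose existence is decided by (A). ∎

## 8 Discussion

Neither the decidability result of [2] nor the size bounds of [10] extend to the hybrid μ-calculus. We conclude with some remarks on how far our assumptions can be weakened.

**Restricting the Input Language.** The implications in Corollary 17(1) contain a single occurrence of a fixed point, and it cannot be dropped. For inputs in $\mathcal H$, with or without the universal modality, the bisimulation criterion applies. Fixed points then yield no new separable pairs, and the problem is decidable [2].

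A nominal is also needed on each side. If $\varphi$ has no nominals, then an interpolant in $\mu\mathcal H$ for $\varphi\to\psi$ has none either. So one exists iff the uniform interpolant of $\varphi$ over the shared signature [6] entails $\psi$, which is decidable. The case in which $\psi$ has no nominals is dual.

**Restricting the Interpolant Language.** For inputs in $\mu\mathcal H$, existence is decidable for fixpoint-free interpolants and undecidable for alternation-free ones. The lower bound in Theorem 16 applies to every language in between. The construction of separators does not, because greedy colouring uses simultaneous recursion through both diamonds and boxes. Our results therefore leave open what happens for interpolants in temporal fragments such as CTL with nominals.
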